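\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oE}{\overline{\mathbb{E}}}
\newcommand{\oP}{\overline{\mathbb{P}}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\PSD}{\mathbb{S}_+}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bG}{\bm{G}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\op}{\mathrm{op}}
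\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gvec}{vec}
\DeclareMathOperator{\diag}{diag}

\title{Comparison of Experiments for the Matrix Tensor Product Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when one matrix tensor product model is more informative than another in high dimensions, assuming nothing about the signal except a norm bound. The answer depends only on the difference $\Delta$ of the linear operators that drive the two state evolutions of approximate message passing (AMP). Give the first model an arbitrarily weak Gaussian side channel. It can then simulate the second if and only if $\Delta$ is completely positive. It can reproduce the power function of every test, uniformly over all signals, if and only if its Fisher information is at least as large. It estimates the signal at least as well under every prior if and only if $\Delta$ is positive, that is, if and only if its state evolution is at least as good. The three conditions are distinct. In particular, state evolution orders the Bayes risks even for priors with arbitrary dependence, and in regimes where AMP is far from optimal. The proofs rest on a comparison principle for general polynomial observations and on a structure theorem for first-order phase transitions: after a small perturbation, only two states coexist, and one of them refines the other.
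\end{abstract}

\section{Introduction}
Many data sets record several kinds of pairwise interaction among the same latent variables. The matrix tensor product (MTP) model \cite{reeves2020} is a common framework for such data, and it contains the spiked Wigner and Wishart models together with their multi-view and block-heteroskedastic versions. Much is known about any one such model. Its limiting mutual information is given by a variational formula \cite{lelarge,reeves2020,chen,rossetti2025}, and sharp spectral thresholds have been found for several multi-view instances \cite{du,yang}. Rossetti and Reeves \cite{rossetti2023} constructed an approximate message passing (AMP) algorithm for the MTP and showed that the model enters its state evolution (SE) only through a completely positive operator $\cT$. They proposed $\cT$ as a generalized signal-to-noise ratio (SNR), and asked how far the correspondence between SE and the fundamental limits extends to general priors.

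The purpose of an SNR is to say which of two experiments is better. For scalars there is one order, but operators can be ordered in several ways. In this work, we show that four such orders each have an exact statistical meaning. For two models with operators $\cT_1$ and $\cT_2$, the results are as follows.
\begin{center}
\begin{tabular}{lll}
$\cT_1-\cT_2$ is & exactly when the first model asymptotically & \\ \hline
completely positive & simulates the data of the second & Theorem~\ref{th:cp}\\
Fisher positive & matches every test, uniformly over signals & Theorem~\ref{th:fisher}\\
positive & estimates at least as well under every prior & Theorem~\ref{th:pos}\\
copositive & is at least as far from pure noise under every prior & Theorem~\ref{th:copos}
\end{tabular}
\end{center}
In the first three lines the first model is given an arbitrarily small amount of side information. The main results are the second and the third. They cover all priors on a ball, including those for which no limiting formula for the risk is available. The third says that the order seen by SE is also the order of the Bayes risks.

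The comparison of experiments goes back to Blackwell and Le Cam \cite{blackwell,lecam,torgersen}, and its information-theoretic version to K\"orner and Marton \cite{korner}. For linear Gaussian experiments, a larger Fisher information already implies simulation \cite{hansen}. For nonlinear ones, Aishwarya and Li \cite{aishwarya} proved that contracting the signal set decreases the mutual information. Our Theorem~\ref{th:core} draws a much stronger conclusion from contraction, for polynomial maps of any dimension and at the price of weak side information. For the MTP, the formulas in \cite{reeves2020,chen,rossetti2025} involve only the action of $\cT$ on symmetric matrices. They therefore give Theorem~\ref{th:copos}, and the equality of the limiting information in models with the same SE, for the priors to which they apply. They require concentration of the free energy, and they do not describe individual tests. A gap between positive and completely positive maps is also familiar from the comparison of quantum models \cite{buscemi}. Here the experiments are classical.

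The main obstacle is the presence of phase transitions. When one model is interpolated into the other, the derivative of a Bayes risk is $n$ times an expectation, so events of probability $1/n$ matter. These are the events on which the posterior splits into several states, and overlap concentration theorems \cite{barbiermacris,barbier,barbierpanchenko} do not describe them. Theorem~\ref{th:two} does, for every prior.

\subsection{The matrix tensor product model}
Fix $d$. The signal $\bX$ lies in $\cX_n \coloneqq \{X\in\R^{n\times d}:\|X\|_F^2\le n\}$, and the observation $\bY=(\bY_k)_{k\in[K]}$ is
\begin{align}\label{eq:model}
\bY_k=\frac{1}{\sqrt n}\bX\Gamma_k\bX^\top+\bW_k ,
\end{align}
where the couplings $\Gamma_k\in\R^{d\times d}$ are fixed and all entries of all $\bW_k$ are independent standard Gaussians. The operator of the model is
\begin{align}
\cT(Q)\coloneqq\sum_{k=1}^K\left(\Gamma_kQ\Gamma_k^\top+\Gamma_k^\top Q\Gamma_k\right),\qquad Q\in\R^{d\times d}.
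\end{align}
It is self-adjoint for the trace inner product. The symmetric model of \cite{rossetti2023} is equivalent to the choice $\Gamma_k=\Lambda_k/\sqrt2$ with $\Lambda_k$ symmetric, for which $\cT(Q)=\sum_k\Lambda_kQ\Lambda_k$. The Bayes-optimal SE is
\begin{align}\label{eq:se}
Q^{t+1}=\psi(\cT(Q^t)),\qquad \psi(S)\coloneqq\lim_{n\to\infty}\frac1n\E\big[\hat{\bX}_S^\top\hat{\bX}_S\big],\quad \hat{\bX}_S\coloneqq\E[\bX\mid \bX S^{1/2}+\bZ].
\end{align}

With $x=\bX/\sqrt n$ and $F(x)\coloneqq(x\Gamma_kx^\top)_{k}$, the model reads $\bY=\sqrt nF(x)+\bW$. Expanding the traces gives
\begin{align}
\langle F(x),F(x')\rangle&=\tfrac12\langle x^\top x',\cT(x^\top x')\rangle,\label{eq:gram}\\
\|F(c+\tfrac w2)-F(c-\tfrac w2)\|^2&=\langle w^\top w,\cT(c^\top c)\rangle+\langle c^\top w,\cT(w^\top c)\rangle\eqqcolon J_{\cT}(c,w).\label{eq:fisher}
\end{align}
Since $F$ is quadratic, $J_\cT(c,w)$ is also the Fisher information of \eqref{eq:model} at the signal $\sqrt n\,c$ in the direction $w$. As in \cite{rossetti2023}, symmetries are broken by a side channel
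\[
\bH_s\coloneqq\sqrt s\,\bX+\bZ ,
\]
where $s>0$ is arbitrarily small.

\subsection{Definitions and notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_\op$ for the operator norm, and $\PSD^d$ for the positive semi-definite cone. The letters $\bZ$ and $\bW$, with or without indices, denote independent standard Gaussian arrays. The symbol $\E_X$ denotes expectation when the signal equals $X$. For an observation $O$, the MMSE matrix is $\MMSE(O)\coloneqq n^{-1}\E[(\bX-\E[\bX\mid O])^\top(\bX-\E[\bX\mid O])]$.

Throughout, $\bY^{(1)}$ and $\bY^{(2)}$ are two MTP models for the same signal, possibly with different numbers of views, and $\Delta\coloneqq\cT_1-\cT_2$. We call $\Delta$
\begin{itemize}[itemsep=0pt]
\item \emph{completely positive} if $\Delta(Q)=\sum_jL_jQL_j^\top$ on $\R^{d\times d}$ for some real matrices $L_j$;
\item \emph{Fisher positive} if $J_\Delta(c,w)\ge0$ for all matrices $c,w$ of equal size with $d$ columns;
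\item \emph{positive} if $\Delta(\PSD^d)\subset\PSD^d$;
\item \emph{copositive} if $\langle Q,\Delta(Q)\rangle\ge0$ for all $Q\in\PSD^d$.
\end{itemize}
Each property implies the next. A completely positive $\Delta$, being self-adjoint, is the operator of the model with couplings $L_j/\sqrt2$, so $J_\Delta\ge0$ by \eqref{eq:fisher}. Positivity is the case $c^\top w=0$ of Fisher positivity. Section~\ref{sec:examples} shows that all three implications are strict for $d=2$.

\section{Comparison of MTP models}\label{sec:main}
\subsection{Simulation and testing}
We begin with the strongest notion of comparison, for which there is a dichotomy.

\begin{theorem}\label{th:cp}
If $\Delta$ is completely positive, then for every $n$ some randomized function of $\bY^{(1)}$ has the law of $\bY^{(2)}$ under every signal. Otherwise there is $s>0$ such that
\[
\lim_{n\to\infty}\ \inf_{\tilde{\bY}}\ \sup_{X\in\cX_n}\ \mathrm{TV}\big(\mathrm{Law}_X(\tilde{\bY}),\mathrm{Law}_X(\bY^{(2)})\big)=1,
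\]
where the infimum is over all randomized functions $\tilde{\bY}$ of $(\bY^{(1)},\bH_s)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cp}.
\end{proof}

Thus, when $\Delta$ is not completely positive, none of the results below can be obtained by transforming one data set into the other.

\begin{theorem}\label{th:fisher}
The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\Delta$ is Fisher positive.
\item For every $s>0$ there is a sequence $\eps_n\to0$ with the following property. Let $\cK$ be a compact convex subset of a Euclidean unit ball of any dimension. For every $\cK$-valued statistic $\varphi_2(\bY^{(2)})$ there is a $\cK$-valued statistic $\varphi_1(\bY^{(1)},\bH_s)$ with
\[
\sup_{X\in\cX_n}\|\E_X\varphi_1-\E_X\varphi_2\|\le\eps_n .
\]
\item Statement (b) holds for tests, that is, for $\cK=[0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fisher}.
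\end{proof}

Condition (a) concerns only pairs of signals. The conclusion covers arbitrary composite hypotheses, and it also transfers entire risk functions.

\begin{cor}\label{cor:risk}
Let $\Delta$ be Fisher positive. For every estimator $\hat\theta_2(\bY^{(2)})$ with values in a Euclidean unit ball there is an estimator $\hat\theta_1(\bY^{(1)},\bH_s)$ such that
$\E_X\|\hat\theta_1-\theta\|^2\le\E_X\|\hat\theta_2-\theta\|^2+4\eps_n$ for all $X\in\cX_n$ and all $\|\theta\|\le1$.
\end{cor}
\begin{proof}
Take $\cK=\{(a,b)/\sqrt2:\|a\|^2\le b\le1\}$ and $\varphi_2=(\hat\theta_2,\|\hat\theta_2\|^2)/\sqrt2$. Write $\varphi_1=(\hat\theta_1,b)/\sqrt2$ and use $\|\hat\theta_1-\theta\|^2\le b-2\langle\hat\theta_1,\theta\rangle+\|\theta\|^2$.
\end{proof}

\subsection{Estimation and state evolution}
For the recovery of the signal as a whole, a weaker condition is enough. A \emph{row-wise loss with $k$ actions} has the form $n^{-1}\sum_i\ell_i(\bX_i,a_i)$, where $\bX_i$ is the $i$-th row, $a_i\in[k]$, and the $\ell_i$ are measurable with values in $[0,1]$. Misclassification error is an example. Let $\bm E_s$ reveal each row of $\bX$ independently with probability $s$.

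\begin{theorem}\label{th:pos}
The following are equivalent. All error terms are uniform over the priors on $\cX_n$, and in (d) also over the losses.
\begin{enumerate}[label=(\alph*)]
\item $\Delta$ is positive.
\item For every prior sequence for which $\psi$ exists and every common initial value in $\PSD^d$, the two orbits of \eqref{eq:se} satisfy $Q_1^t\succeq Q_2^t$ for all $t$.
\item For every $s>0$, $\MMSE(\bY^{(1)},\bH_s)\preceq\MMSE(\bY^{(2)})+o(1)I_d$.
\item For every $s>0$ and $k$, the Bayes risk of any row-wise loss with $k$ actions given $(\bY^{(1)},\bH_s,\bm E_s)$ exceeds its Bayes risk given $\bY^{(2)}$ by at most $o(1)$.
\item $I(U;\bY^{(1)})\ge I(U;\bY^{(2)})-O(n^{2/3})$, uniformly over all pairs $(U,\bX)$ independent of the noise.
\item $I(\bX;\bY^{(1)})\ge I(\bX;\bY^{(2)})-o(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pos}.
\end{proof}

\begin{remark}
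Applying the theorem in both directions shows that the SE operator, that is, the restriction of $\cT$ to symmetric matrices, is a complete invariant for estimation. Two models are equivalent under all priors exactly when these restrictions agree. The priors need not satisfy the concentration, Lipschitz or weak-correlation assumptions of \cite{rossetti2023}, and they may have statistical-to-computational gaps. Statements (e) and (f) are asymptotic forms of the ``less noisy'' and ``more capable'' orders of \cite{korner}, which therefore coincide for the MTP.
\end{remark}

Finally, let $\mathsf D(O)$ be the relative entropy of the law of $O$ with respect to the standard Gaussian law.

\begin{theorem}\label{th:copos}
If $\Delta$ is copositive, then $\mathsf D(\bY^{(1)})\ge \mathsf D(\bY^{(2)})-O(\sqrt n)$ uniformly over priors. Otherwise $\mathsf D(\bY^{(2)})-\mathsf D(\bY^{(1)})$ grows linearly in $n$ for some prior sequence.
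\end{theorem}
\begin{proof}
See Appendix~\ref{app:pos}.
\end{proof}

\section{A comparison principle for polynomial observations}\label{sec:core}
Theorems~\ref{th:fisher} and \ref{th:pos} are derived from a result that also covers tensors and correlated noise. Let $\Ball$ be the unit ball of $\R^{N\times d}$, where $N$ is arbitrary, so that $n$ now plays only the role of an SNR. A signal $x_0\in\Ball$ is observed through $\bY^{(i)}=\sqrt nF_i(x_0)+\bW^{(i)}$, $i=1,2$, and $\bH_s=\sqrt{ns}\,x_0+\bZ$. We assume \ref{A1} and one of \ref{A2}, \ref{A3}.
\begin{enumerate}[label=$(\mathrm{A\arabic*})$]
\item\label{A1} $F_i(x)=\sum_{j=0}^p\mathcal A_{ij}x^{\otimes j}$, where the $\mathcal A_{ij}$ are linear maps with $\|\mathcal A_{ij}\|_\op\le L$.
\item\label{A2} $\|F_1(x')-F_1(x)\|\ge\|F_2(x')-F_2(x)\|$ for all $x,x'\in\Ball$.
\item\label{A3} $\|F_1(x')-F_1(x)\|^2\ge\|F_2(x')-F_2(x)\|^2-L\|x'-x\|\,\|(x'-x)^\top x\|$ for all $x,x'\in\Ball$.
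\end{enumerate}

A \emph{decision problem} consists of a prior on $\Ball$, a measurable map $g$ from $\Ball$ to the unit ball of some Euclidean space, and a convex $1$-Lipschitz function $\Phi$ on that space. The \emph{value} of an observation $O$ is
\[
V(O)\coloneqq\E\,\Phi\big(\E[g(x_0)\mid O]\big).
\]
By Jensen's inequality, additional information does not decrease it. We also set $\bG_s\coloneqq\sqrt{ns}\,g(x_0)+\bZ'$.

\begin{theorem}\label{th:core}
For all $d,p,L$ and $s>0$ there is a sequence $\eps_n\to0$ such that, for every $N$, all $F_1,F_2$ satisfying \ref{A1}, and every decision problem,
\begin{align*}
V(\bY^{(2)})&\le V(\bY^{(1)},\bH_s)+\eps_n &&\text{under \ref{A2}},\\
V(\bY^{(2)})&\le V(\bY^{(1)},\bH_s,\bG_s)+\eps_n &&\text{under \ref{A3}}.
\end{align*}
\end{theorem}
The proof is given in Section~\ref{sec:coreproof}, after its two ingredients.

\subsection{Interpolation and posterior moments}\label{sec:interp}
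Put $y=x$ under \ref{A2} and $y=(x,g(x))/\sqrt2$ under \ref{A3}. We regard $y$ as a vector, of norm at most one, and write $y_0$ for its value at $x_0$. Consider the observation
\begin{align}\label{eq:interp}
O_{t,\rho,\tau}\coloneqq\Big(\sqrt{nt}\,F_1(x_0)+\bZ_1,\ \sqrt{n(1-t)}\,F_2(x_0)+\bZ_2,\ \sqrt{n\rho}\,y_0+\bZ_3,\ \sqrt{n\tau}\,y_0^{\otimes2}+\bZ_4\Big).
\end{align}
The last component is an auxiliary perturbation that will be removed. The symbols $\oE$ and $\oP$ include a uniform average over $t\in[0,1]$ and $\rho\in[s/2,s]$. Let $\pi$ be the posterior given $O_{t,\rho,\tau}$, and let $\pi(f)$ be the $\pi$-average of $f$. Define
\begin{gather*}
m\coloneqq\pi(x),\qquad u\coloneqq\pi(g),\qquad \xi\coloneqq y-\pi(y),\qquad \Sigma_j\coloneqq\pi(\xi^{\otimes j}),\qquad M_j\coloneqq\pi\big((g-u)\otimes\xi^{\otimes j}\big),\\
\Sigma\coloneqq\Sigma_2,\qquad A\coloneqq\|\Sigma\|^2,\qquad B\coloneqq\|(x_0-m)^\top m\|^2 .
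\end{gather*}
These definitions make sense for any probability measure $\pi$ on $\Ball$, and always
\begin{align}\label{eq:elem}
A\le1,\qquad \|M_1\|^2\le\|\Sigma\|_\op\le\sqrt A,\qquad \|\Sigma_j\|^2\le4^{j-2}A,\quad\|M_j\|^2\le4^{j-1}A\quad(j\ge2).
\end{align}
The first bound holds because $\tr\Sigma\le1$, and the second is Cauchy--Schwarz. For the last two, write the squared norm as an average over two independent samples from $\pi$, and use $|\langle\xi,\xi'\rangle|\le4$ and $A=\pi^{\otimes2}(\langle\xi,\xi'\rangle^2)$.

\begin{lemma}\label{lem:moments}
For $j\ge1$ there is a constant $C$, depending only on $d$ and $j$, such that for all $\tau\ge0$ and $\eta\in(0,1)$,
\[
\oE\big[A+B+\|M_j\|^2\big]\le\frac{C}{ns},\qquad
\oE\big[\|M_{j+1}\|^2\,\ind_{A\le\eta}\big]\le\frac{C}{ns\log(1/\eta)} .
\]
The same bounds hold for each fixed $t$, with the average taken over $\rho$ only.
\end{lemma}
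\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

\subsection{The posterior at a phase transition}
The logarithmic gain in Lemma~\ref{lem:moments} lets us linearize $F_1$ and $F_2$ when $A\le\eta$. The event $A>\eta$, on which several states coexist, has probability $O(1/n)$. The next theorem describes it up to an event of probability $o(1/n)$.

\begin{theorem}\label{th:two}
For $s,\tau>0$ and $\eta\in(0,1)$ there is a sequence $\delta_n\to0$, depending only on $d,s,\tau,\eta$, such that the following holds for every prior with $\oP$-probability at least $1-\delta_n/n$. Either $A\le\eta$, or $\pi=q\pi_++(1-q)\pi_-$ for some $q\in[0,1]$ and probability measures $\pi_\pm$ that satisfy, with $m_\pm\coloneqq\pi_\pm(x)$,
\[
\|\Cov_{\pi_+}(y)\|+\|\Cov_{\pi_-}(y)\|\le\delta_n,\qquad \|(m_+-m_-)^\top m_-\|\le\delta_n .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

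The last inequality is the orthogonality between a conditional mean and a refinement of it. It implies that the self-overlaps $m_\pm^\top m_\pm$ of the two states are asymptotically comparable in the Loewner order.

\subsection{Proof of Theorem~\ref{th:core}}\label{sec:coreproof}
Constants in this proof depend only on $d,p,L$. Fix $\lambda\ge1$. Taking a Moreau envelope and mollifying it changes $\Phi$ by at most $1/\lambda$, in any dimension, and makes it smooth with $0\preceq\nabla^2\Phi\preceq\lambda I$. We work with this smoothed function and write $V(t,\rho,\tau)\coloneqq V(O_{t,\rho,\tau})$.

We use the filtering equation, also known as stochastic localization \cite{eldan,elalaoui}. For bounded $f$, the observation $\sqrt\sigma f(x_0)+\bZ$ is equivalent to observing a Brownian motion with drift $f(x_0)$ up to time $\sigma$. With all other observations held fixed, the posterior then satisfies
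\begin{align}\label{eq:filter}
\mathrm d\pi(h)=\Cov_\pi(h,f)\,\mathrm d\beta_\sigma
\end{align}
for bounded $h$, where $\beta$ is a standard Brownian motion. Let $\tilde g\coloneqq(\nabla^2\Phi(u)/\lambda)^{1/2}g$, which is $g$ multiplied by a data-dependent contraction. By It\^o's formula, the derivative of the value in $\sigma$ is $\frac\lambda2\E\|\Cov_\pi(\tilde g,f)\|^2$. These derivatives are continuous in all the SNRs, so
\begin{align}\label{eq:dV}
\partial_tV=\frac{\lambda n}2\,\E\cD,\qquad \cD\coloneqq\|\Cov_\pi(\tilde g,F_1)\|^2-\|\Cov_\pi(\tilde g,F_2)\|^2,\qquad|\cD|\le C .
\end{align}
Fix $\tau>0$ and $\eta\in(0,1/e)$.

\paragraph{One state.}
Let $w_l\coloneqq\Cov_\pi(\tilde g_l,x)\in\R^{N\times d}$ and $\kappa\coloneqq\sum_{j=2}^p\|M_j\|$. The matrix $x-m$ is the image of $\xi$ under a linear map of norm at most $\sqrt2$. Hence $\sum_l\|w_l\|^2\le2\|M_1\|^2$, and the Taylor expansion of $F_i$ at $m$ gives, in Euclidean norm,
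\begin{align}\label{eq:taylor}
\Cov_\pi(\tilde g,F_i)=\big(\nabla F_i(m)\,w_l\big)_l+O(\kappa),\qquad \pi(F_i)=F_i(m)+O(\sqrt A).
\end{align}
Letting $x'\to x$ in \ref{A3} shows that $\|\nabla F_1(m)w\|^2\ge\|\nabla F_2(m)w\|^2-L\|w\|\|w^\top m\|$ for all $w$ and all $m\in\Ball$. Under \ref{A2} this holds without the last term. Therefore
\[
\cD\ge-C\kappa(\|M_1\|+\kappa)-C\|M_1\|\Big(\sum_l\|w_l^\top m\|^2\Big)^{1/2},
\]
where the last term is present only under \ref{A3}. In that case $g/\sqrt2$ is a block of $y$, so
\[
\sum_l\|w_l^\top m\|^2\le\|\Cov_\pi(g)\|_\op\,\pi\big(\|(x-m)^\top m\|^2\big)\le2\sqrt A\;\E[B\mid O_{t,\rho,\tau}].
\]
Cauchy--Schwarz and Lemma~\ref{lem:moments} now give
\begin{align}\label{eq:one}
n\,\oE[\cD\,\ind_{A\le\eta}]\ge-\frac Cs\,\omega(\eta),\qquad \omega(\eta)\coloneqq\frac1{\sqrt{\log(1/\eta)}}+\eta^{1/4}.
\end{align}

\paragraph{Two states.}
Suppose that $\pi$ has the decomposition of Theorem~\ref{th:two}. The bounds \eqref{eq:elem} and \eqref{eq:taylor} also apply to $\pi_\pm$, and they give $\Cov_{\pi_\pm}(\tilde g,F_i)=o(1)$ and $\pi_\pm(F_i)=F_i(m_\pm)+o(1)$. By the law of total covariance,
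\[
\Cov_\pi(\tilde g,F_i)=q(1-q)\big(\pi_+(\tilde g)-\pi_-(\tilde g)\big)\otimes\big(F_i(m_+)-F_i(m_-)\big)+o(1).
\]
Applying \ref{A2} or \ref{A3} to $x=m_-$ and $x'=m_+$ yields $\cD\ge-o(1)$. Now $\oP(A>\eta)\le C/(\eta ns)$, and the exceptional event of Theorem~\ref{th:two} has probability $o(1/n)$. Thus
\begin{align}\label{eq:twostates}
n\,\oE[\cD\,\ind_{A>\eta}]\ge-o(1).
\end{align}

\paragraph{Removing the perturbation.}
We have $\partial_\tau V\le\frac{\lambda n}2\E\|\Cov_\pi(g,y^{\otimes2})\|^2\le C\lambda n\,\E[\|M_1\|^2+\|M_2\|^2]$. By Lemma~\ref{lem:moments}, the average of this over $\rho$ is at most $C\lambda/s$. Combining this with \eqref{eq:dV}, \eqref{eq:one} and \eqref{eq:twostates},
\begin{align*}
V(\bY^{(2)})\le\frac2s\int_{s/2}^sV(0,\rho,\tau)\,\mathrm d\rho
&\le\frac2s\int_{s/2}^sV(1,\rho,\tau)\,\mathrm d\rho+\frac{C\lambda}s\omega(\eta)+o(1)\\
&\le V(1,s,0)+\frac{C\lambda}s\big(\tau+\omega(\eta)\big)+o(1).
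\end{align*}
The observation $O_{1,s,0}$ can be generated from $(\bY^{(1)},\bH_s)$ under \ref{A2}, and from $(\bY^{(1)},\bH_s,\bG_s)$ under \ref{A3}. Undoing the smoothing costs $2/\lambda$. All errors are uniform in $N$, the $F_i$ and the decision problem. Let $n\to\infty$, then $\eta,\tau\to0$, and finally $\lambda\to\infty$. \qed

\section{Complex spikes and other examples}\label{sec:examples}
\subsection{Symmetric and Hermitian spikes}
Let $d=2$ and identify $\bX$ with a vector $z\in\mathbb C^n$. Consider the models
\[
\bY^{\mathrm S}=\frac{1}{\sqrt n}zz^\top+\bW_1+\mathrm i\bW_2,\qquad
\bY^{\mathrm H}=\frac{1}{\sqrt n}zz^*+\bW_3+\mathrm i\bW_4 .
\]
The second is the Gaussian model of phase synchronization. Their real and imaginary parts are MTP views, with couplings
\[
\mathrm S:\ \begin{bmatrix}1&0\\0&-1\end{bmatrix},\ \begin{bmatrix}0&1\\1&0\end{bmatrix};\qquad
\mathrm H:\ \begin{bmatrix}1&0\\0&1\end{bmatrix},\ \begin{bmatrix}0&-1\\1&0\end{bmatrix}.
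\]
The two pairs span orthogonal subspaces. Nevertheless $\cT_{\mathrm S}(Q)=\cT_{\mathrm H}(Q)=2\tr(Q)I_2$ for symmetric $Q$, and
\begin{align}\label{eq:complex}
\|zz^\top-z'z'^\top\|^2-\|zz^*-z'z'^*\|^2=4(\operatorname{Im}z^*z')^2 .
\end{align}
So $\cT_{\mathrm S}-\cT_{\mathrm H}$ is Fisher positive, while its negative is positive but not Fisher positive. Neither is completely positive, because a completely positive map that vanishes at $I_2$ is zero.

Consequently, with weak side information, the two models have the same limits for estimation under every prior. Every test in the Hermitian model is matched by one in the symmetric model, but not conversely. Neither model can simulate the other. The example also shows that side information is needed in Theorem~\ref{th:pos}(c): under the uniform prior on $\{z,\mathrm iz\}$ with $\|z\|^2=n$, the symmetric model identifies the signal and the Hermitian model alone is uninformative.

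\subsection{Heteroskedastic models and tensors}
Let $\bX$ have columns $a$ and $b$. Suppose the first model has the two spikes $aa^\top/\sqrt2$ and $bb^\top/\sqrt2$, and the second has the single spike $ab^\top$. These are the within-group and between-group observations of a two-group heteroskedastic model. Then $\Delta(Q)=(Q_{11}-Q_{22})\diag(1,-1)$, which is copositive but not positive. Within-group observations are thus always at least as far from noise, to leading order, although for some priors they are worse for estimation.

Theorem~\ref{th:core} also compares tensors of different orders. Let $d=1$ and $F_i(x)=(\alpha_{ij}x^{\otimes j})_{j\le p}$, and suppose that $h(q)\coloneqq\sum_j(\alpha_{1j}^2-\alpha_{2j}^2)q^j$ is nondecreasing on $[0,1]$. With $e=x'-x$, $q=\|x\|^2$ and $b=\langle e,x\rangle$, the difference of the squared distances in \ref{A3} is
\[
h(q+2b+\|e\|^2)-2h(q+b)+h(q)=\int_{q+2b}^{q+2b+\|e\|^2}h'+O(b^2)\ge-C\|e\|\,|b| ,
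\]
because the range of integration lies in $[-2|b|,1]$, where $h'\ge-C|b|$. Hence \ref{A3} holds, and so do the conclusions (c) and (d) of Theorem~\ref{th:pos}, by the argument in Appendix~\ref{app:pos}. For instance, the matrix $\sqrt3\,x^{\otimes2}$ is at least as good as the tensor $\sqrt2\,x^{\otimes3}$ in this sense, under every prior.

\section{Conclusion and discussion}
We have characterized four ways in which one MTP model can dominate another. The positive order, which is the one visible to state evolution, governs estimation for all priors. Testing requires in addition an inequality in the directions spanned by the signal itself, which is the second term of \eqref{eq:fisher}. Simulation requires complete positivity.

The results have some limitations. They compare risks without computing them, and so they do not say which fixed point of SE gives the MMSE for a particular prior. We have not tracked the rate $\eps_n$, and our argument would give a slow one. Finally, the statistic in Theorem~\ref{th:fisher} is obtained by duality and need not be efficiently computable. It would be interesting to know whether the risks achievable in polynomial time are also monotone in the positive order.

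\begin{thebibliography}{99}
\bibitem{aishwarya} G.~Aishwarya and D.~Li. The Kneser--Poulsen phenomena for entropy. \emph{International Mathematics Research Notices}, 2025.
\bibitem{aizenman} M.~Aizenman and P.~Contucci. On the stability of the quenched state in mean-field spin-glass models. \emph{Journal of Statistical Physics}, 92, 1998.
\bibitem{barbier} J.~Barbier. Overlap matrix concentration in optimal Bayesian inference. \emph{Information and Inference}, 10, 2021.
\bibitem{barbiermacris} J.~Barbier and N.~Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probability Theory and Related Fields}, 174, 2019.
\bibitem{barbierpanchenko} J.~Barbier and D.~Panchenko. Strong replica symmetry in high-dimensional optimal Bayesian inference. \emph{Communications in Mathematical Physics}, 393, 2022.
\bibitem{blackwell} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24, 1953.
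\bibitem{buscemi} F.~Buscemi. Comparison of quantum statistical models: equivalent conditions for sufficiency. \emph{Communications in Mathematical Physics}, 310, 2012.
\bibitem{chen} H.-B.~Chen, J.-C.~Mourrat, and J.~Xia. Statistical inference of finite-rank tensors. \emph{Annales Henri Lebesgue}, 5, 2022.
\bibitem{choi} M.-D.~Choi. Completely positive linear maps on complex matrices. \emph{Linear Algebra and its Applications}, 10, 1975.
\bibitem{du} H.~Du, H.~Hu, and S.~Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364, 2026.
\bibitem{elalaoui} A.~El Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Transactions on Information Theory}, 68, 2022.
\bibitem{eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23, 2013.
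\bibitem{guo} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory}, 51, 2005.
\bibitem{hansen} O.~H.~Hansen and E.~N.~Torgersen. Comparison of linear normal experiments. \emph{Annals of Statistics}, 2, 1974.
\bibitem{korner} J.~K\"orner and K.~Marton. Comparison of two noisy channels. In \emph{Topics in Information Theory}. North-Holland, 1977.
\bibitem{lecam} L.~Le Cam. Sufficiency and approximate sufficiency. \emph{Annals of Mathematical Statistics}, 35, 1964.
\bibitem{lelarge} M.~Lelarge and L.~Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probability Theory and Related Fields}, 173, 2019.
\bibitem{panchenko} D.~Panchenko. The Parisi ultrametricity conjecture. \emph{Annals of Mathematics}, 177, 2013.
\bibitem{reeves2020} G.~Reeves. Information-theoretic limits for the matrix tensor product. \emph{IEEE Journal on Selected Areas in Information Theory}, 1, 2020.
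\bibitem{rossetti2023} R.~Rossetti and G.~Reeves. Approximate message passing for the matrix tensor product model. arXiv preprint, 2023.
\bibitem{rossetti2025} R.~Rossetti and G.~Reeves. Statistical limits for finite-rank tensor estimation. arXiv:2506.06749, 2025.
\bibitem{torgersen} E.~Torgersen. \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.
\bibitem{yang} X.~Yang, S.~Sen, and Y.~M.~Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894, 2026.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:core}}
\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}
Fix $t$ and $\tau$, and run \eqref{eq:filter} with $f=y$ in the time $\sigma=n\rho$. The average over $\rho$ of a nonnegative quantity is at most $2/(ns)$ times its integral over $\sigma\in(0,\infty)$, so it suffices to bound such integrals. All processes below have bounded coefficients, so their stochastic integrals have mean zero.

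\paragraph{The bounds on $A$ and $M_j$.}
We have $\mathrm d\pi(y)=\Sigma\,\mathrm d\beta$ and $\mathrm du=M_1\,\mathrm d\beta$. Both martingales stay in a unit ball, so
\[
\int_0^\infty\E A\,\mathrm d\sigma\le1,\qquad\int_0^\infty\E\|M_1\|^2\,\mathrm d\sigma\le1 .
\]
Apply It\^o's formula to $M_j=\int(g-u)\otimes(y-\pi(y))^{\otimes j}\,\mathrm d\pi$, in which $\pi$, $u$ and $\pi(y)$ all move. The motion of $\pi$ alone contributes $M_{j+1}\,\mathrm d\beta$. Up to integer coefficients and the order of the tensor factors, the remaining martingale terms are $(M_1\mathrm d\beta)\otimes\Sigma_j$ and $M_{j-1}\otimes(\Sigma\,\mathrm d\beta)$, and the drift terms are
\[
M_1\cdot\Sigma_{j+1},\qquad M_j\cdot\Sigma,\qquad (M_1\cdot\Sigma)\otimes\Sigma_{j-1},\qquad M_{j-2}\otimes\Sigma^2 .
\]
Here a dot contracts one index, $\Sigma_0=1$, and $\Sigma_1$, $M_0$, $M_{-1}$ are zero. Let $\kappa_j^2\coloneqq\sum_{i\le j}\|M_i\|^2$. By \eqref{eq:elem}, the coefficient of each of these remaining terms has norm at most $C\sqrt A\,\kappa_j$. It follows that $\|M_j\|^2$ has
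\begin{align}\label{eq:drift}
\text{drift}\ \ge\ \tfrac12\|M_{j+1}\|^2-C\sqrt A\,\kappa_j^2,\qquad \|\text{diffusion coefficient}\|\le C\kappa_{j+1}^2 .
\end{align}
Since $\|M_j\|^2$ is bounded, integrating the drift gives $\int_0^\infty\E\kappa_{j+1}^2\,\mathrm d\sigma\le C$ by induction on $j$.

\paragraph{The logarithmic gain.}
By \eqref{eq:filter}, $\mathrm d\Sigma=\Sigma_3\,\mathrm d\beta-\Sigma^2\,\mathrm d\sigma$. Thus $A$ has drift $\|\Sigma_3\|^2-2\tr\Sigma^3\le4A$ and a diffusion coefficient of norm at most $2\|\Sigma\|\|\Sigma_3\|\le4A$. The weight
\[
\chi\coloneqq\log\frac2{A+\eta}\ge0
\]
is a decreasing convex function of $A$. It therefore has drift at least $-4$ and a diffusion coefficient of norm at most $4$. Also $\chi\sqrt A\le2$. By \eqref{eq:drift} and the product rule, $\chi\|M_j\|^2$ has drift at least $\frac12\chi\|M_{j+1}\|^2-C\kappa_{j+1}^2$, and by \eqref{eq:elem} it takes values in $[0,C]$. These constants do not depend on $\eta$. Hence $\int_0^\infty\E[\chi\|M_{j+1}\|^2]\,\mathrm d\sigma\le C$. Finally, $\chi\ge\log(1/\eta)$ when $A\le\eta$.

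\paragraph{The bound on $B$.}
We use a variant of the integration by parts in \cite{barbiermacris,barbier}. The third component of \eqref{eq:interp} contains an observation $\sqrt\gamma\,x_0+\bZ$ with $\gamma\ge ns/4$. Denote columns by superscripts and let $S^{ab}\coloneqq\Cov_\pi(x^a,x^b)$, so that $\sum_{a,b}\|S^{ab}\|^2\le4A$. Fix $a,b\in[d]$ and let $f\coloneqq\langle x_0^a-m^a,m^b\rangle$. The derivative of $m^c$ with respect to $\bZ^a$ in the direction $x_0^b$ is $\sqrt\gamma\,S^{ca}x_0^b$. Gaussian integration by parts gives
\[
\gamma^{-1/2}\,\E\big[f\langle\bZ^a,x_0^b\rangle\big]
=\E\big[\langle x_0^a-m^a,S^{ba}x_0^b\rangle-\langle S^{aa}x_0^b,m^b\rangle\big]
=\E\tr(S^{ba}S^{ba})-\E f^2 ,
\]
where the second equality holds because $x_0$ has conditional law $\pi$. The left side has absolute value at most $(\E f^2/\gamma)^{1/2}$. Therefore $\E f^2\le2\E\|S^{ba}\|^2+1/\gamma$, and summing over $a,b$ gives $\E B\le8\E A+4d^2/(ns)$. \qed

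\subsection{Proof of Theorem~\ref{th:two}}\label{app:two}
All $O(\cdot)$ and $o(\cdot)$ terms in this proof depend only on $d,s,\tau,\eta$. Let $r\coloneqq\langle y_0,y\rangle\in[-1,1]$ be the overlap of a posterior sample with the signal. The shifts
\begin{align}\label{eq:shift}
\bZ_3\mapsto\bZ_3+\frac{\theta_1y_0}{\sqrt{n\rho}},\qquad \bZ_4\mapsto\bZ_4+\frac{\theta_2y_0^{\otimes2}}{\sqrt{n\tau}}
\end{align}
keep $x_0$ fixed and reweight $\pi$ by $\exp(\theta_1r+\theta_2r^2)$. They are so small that they nearly preserve even probabilities of order $1/n$. Deriving structure from invariance under reweighting is an idea from spin glass theory \cite{aizenman,panchenko}. We apply it here on a rare event.

\paragraph{Step 1: the overlap is nearly two-valued.}
Define
\[
v\coloneqq\Var_\pi(r),\qquad c\coloneqq\Cov_\pi(r,r^2),\qquad D\coloneqq v\,\Var_\pi(r^2)-c^2\ge0 .
\]
Let $\partial_1,\partial_2$ denote the derivatives in $\theta_1,\theta_2$ at zero. From $v=\pi(r^2)-\pi(r)^2$ we get $\partial_1v=c-2\pi(r)v$ and $\partial_2v=\Var_\pi(r^2)-2\pi(r)c$. Also $\partial_1c=\partial_2v$, since both equal the joint cumulant of $(r,r,r^2)$. Hence
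\[
\partial_2(v^2)-\partial_1(cv)=v\,\partial_2v-c\,\partial_1v=D .
\]
Let $\zeta_1\coloneqq\langle\bZ_3,y_0\rangle$ and $\zeta_2\coloneqq\langle\bZ_4,y_0^{\otimes2}\rangle$. Given $x_0$, these are centered Gaussians of variance at most one. Integration by parts gives
\[
\E D=\frac{\E[v^2\zeta_2]}{\sqrt{n\tau}}-\frac{\E[cv\zeta_1]}{\sqrt{n\rho}} .
\]
We have $v=\langle y_0,\Sigma y_0\rangle\le\sqrt A$, and $|c|\le2v$ because $r^2$ is a $2$-Lipschitz function of $r$. By H\"older's inequality, $A\le1$ and Lemma~\ref{lem:moments}, $\oE[A|\zeta_i|]=O((\oE A)^{3/4})=O(n^{-3/4})$. Thus $\oE D=O(n^{-5/4})$, and
\begin{align}\label{eq:step1}
\oP(D>n^{-1/8})=o(1/n).
\end{align}

\paragraph{Step 2: most reweightings of a transition are concentrated.}
Let $\pi^\theta\propto e^{\theta r}\pi$ and $T\coloneqq\sqrt{\log n}$. The first shift in \eqref{eq:shift}, with $\theta_1=\theta$, has likelihood ratio at most $\exp(\theta\zeta_1/\sqrt{n\rho})$. So for large $n$, all $|\theta|\le T$ and every functional $\phi\ge0$,
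\begin{align}\label{eq:quasi}
\oE\phi(x_0,\pi^\theta)\le2\,\oE\phi(x_0,\pi)+n^{-2}\sup\phi .
\end{align}
Regard $v$ and $R\coloneqq A+B\le5$ as functionals of $(x_0,\pi)$, and set $\Psi\coloneqq\int_{-T}^TR(x_0,\pi^\theta)\,\mathrm d\theta$. The derivative of $\pi^\theta(r)\in[-1,1]$ in $\theta$ is $v(x_0,\pi^\theta)$. Therefore the set of $\theta$ with $v(x_0,\pi^\theta)\ge\eta/2$ has Lebesgue measure at most $4/\eta$. Apply \eqref{eq:quasi} to $\phi(x_0,\pi)=\ind\{v(x_0,\pi^{-\theta})\ge\eta/2\}R(x_0,\pi)$ and integrate over $|\theta|\le T$. By Lemma~\ref{lem:moments},
\[
\oE[\Psi\,\ind_{v\ge\eta/2}]\le\frac8\eta\,\oE R+\frac{10T}{n^2}=O(1/n).
\]
Markov's inequality gives
\begin{align}\label{eq:step2}
\oP(v\ge\eta/2,\ \Psi>\sqrt T)=o(1/n).
\end{align}

\paragraph{Step 3: the decomposition.}
Given $\pi$, call $x_0$ \emph{good} if $v\ge\eta/2$, $D\le n^{-1/8}$ and $\Psi\le\sqrt T$. Fix a good $x_0$. The residual of the least-squares regression of $r^2$ on $(1,r)$ under $\pi$ is a monic quadratic in $r$ with mean zero and second moment $D/v$. Having mean zero, it has real roots. Let $\tilde r$ be the root nearest to $r$, truncated to $[-1,1]$. Then
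\[
\pi(|r-\tilde r|^4)\le D/v=O(n^{-1/8}).
\]
In particular $\Var_\pi(\tilde r)\ge\eta/3$ for large $n$. So $\tilde r$ takes two values, and both their distance and their probabilities are bounded below in terms of $\eta$. Let $\pi_+$ and $\pi_-$ be $\pi$ conditioned on the larger and on the smaller value.

Since $\Psi\le\sqrt T$, there are $\theta_+\in[T/2,T]$ and $\theta_-\in[-T,-T/2]$ with $R(x_0,\pi^{\theta_\pm})\le2/\sqrt T$. Replacing $r$ by $\tilde r$ in the definition of $\pi^{\theta_\pm}$ changes it by $O(Te^{2T}n^{-1/32})=o(1)$ in total variation. The resulting measure is within $o(1)$ of $\pi_\pm$, because $T\to\infty$. As $R$ is Lipschitz in total variation with an absolute constant, $R(x_0,\pi_\pm)=o(1)$. That is,
\begin{align}\label{eq:step3}
\|\Cov_{\pi_\pm}(y)\|=o(1),\qquad\|(x_0-m_\pm)^\top m_\pm\|=o(1).
\end{align}

\paragraph{Step 4: orthogonality.}
The conditional mean of $v$ given the data is $A+\langle\pi(y),\Sigma\pi(y)\rangle\ge A$, and $v\le1$. So if $A>\eta$, the signals $x_0$ with $v\ge\eta/2$ have $\pi$-measure at least $\eta/2$. By \eqref{eq:step1}, \eqref{eq:step2} and Markov's inequality, outside an event of probability $o(1/n)$ those among them that are not good have $\pi$-measure at most $\eta/4$. We may therefore assume that the set $\mathcal G$ of good signals has $\pi(\mathcal G)\ge\eta/4$.

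We use the following consequence of Cauchy--Schwarz. If a probability measure has covariance of operator norm $o(1)$, then conditioning on a set whose probability is bounded below moves its mean by $o(1)$.

Fix one element of $\mathcal G$, and denote its decomposition and means by $\pi'_\pm$ and $m'_\pm$. Let $x_0\in\mathcal G$ be arbitrary, with decomposition $\pi_\pm$. Both decompositions come from partitions of $\Ball$ into two cells of $\pi$-measure bounded below. Each cell of the first partition shares at least half of its mass with a cell of the second. Conditioning on the intersection shows that each of $m'_+,m'_-$ is within $o(1)$ of one of $m_+,m_-$. By \eqref{eq:step3},
\begin{align}\label{eq:step4}
\|(x_0-m'_\pm)^\top m'_\pm\|=o(1)\qquad\text{for both signs, uniformly in }x_0\in\mathcal G .
\end{align}
One of $\pi'_\pm$ gives $\mathcal G$ probability at least $\eta/4$. Relabel so that it is $\pi'_+$. Then $\pi'_+(\,\cdot\mid\mathcal G)$ has mean $m'_++o(1)$. Averaging \eqref{eq:step4}, with the minus sign, over $x_0$ drawn from this measure gives $\|(m'_+-m'_-)^\top m'_-\|=o(1)$. The pair $\pi'_\pm$ thus has all the required properties. \qed

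\section{Proofs for Section~\ref{sec:main}}
The maps $F_i$ of the MTP satisfy \ref{A1} with $p=2$, since the linear map $x^{\otimes2}\mapsto(x\Gamma_kx^\top)_k$ has norm at most $(\sum_k\|\Gamma_k\|^2)^{1/2}$.

\subsection{Proof of Theorem~\ref{th:cp}}\label{app:cp}
If $\Delta$ is completely positive, it is the operator of an MTP model with some map $F_\Delta$. By \eqref{eq:gram}, $F_1$ and $(F_2,F_\Delta)$ have the same inner products. Hence $F_2=UF_1$ for a linear map $U$ with $\|U\|_\op\le1$, and $U\bY^{(1)}+(I-UU^\top)^{1/2}\bZ$ has the law of $\bY^{(2)}$.

Suppose now that $\Delta$ is not completely positive. The Choi matrix \cite{choi} of $\cT_i$ is the matrix of the quadratic form $\Xi\mapsto\sum_k(\langle\Gamma_k^{(i)},\Xi\rangle^2+\langle\Gamma_k^{(i)},\Xi^\top\rangle^2)$. The difference of the two Choi matrices is not positive semi-definite, since otherwise its eigendecomposition would supply the matrices $L_j$. The forms are additive over the symmetric and skew-symmetric parts of $\Xi$. So there is $\Xi=\pm\Xi^\top$ with $\|\Xi\|=1$ and
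\[
\alpha_1<\alpha_2,\qquad\text{where }\alpha_i\coloneqq\Big(\sum_k\langle\Gamma_k^{(i)},\Xi\rangle^2\Big)^{1/2}.
\]

Let $\gvec(\bX)=\sigma z$, where $z\in\R^{nd}$ is standard Gaussian and $\sigma^2<1/d$ is small. Then $\bX\in\cX_n$ with probability tending to one. Given $\bH_s$, the vector $z$ is Gaussian with some mean $\mu$ and covariance $\nu I$, $\nu\le1$. Let $\gamma\coloneqq\sum_k\|\Gamma_k^{(1)}\|^2$ and, with the same sign as for $\Xi$,
\[
N_i\coloneqq\sum_k\langle\Gamma_k^{(i)},\Xi\rangle\frac{\bY_k^{(i)}\pm\bY_k^{(i)\top}}2,\qquad
S_1\coloneqq\operatorname{sym}\Big(\sum_k\Gamma_k^{(1)}\otimes\bY_k^{(1)}\Big),\qquad
S_2\coloneqq\frac{\Xi\otimes N_2}{\alpha_2},
\]
where $\operatorname{sym}(S)=(S+S^\top)/2$. Both $S_i$ are symmetric, and $\langle S_1,S_2\rangle=\langle N_1,N_2\rangle/\alpha_2$. For $i=1,2$, let $\cE_i$ be the event on which
\[
\|N_i\|^2\le(\alpha_i^2+o(1))\tfrac{n^2}2,\qquad\|S_i\|_\op\le C\sqrt n,\qquad|\tr S_i|\le n,
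\]
and in addition
\begin{align*}
(i=1)\quad&\|S_1\|^2\le(\gamma+o(1))\tfrac{n^2}2,\qquad\|F_1(x)\|^2\ge(\gamma-o(1))\sigma^4,\qquad\|\mu\|^2\le2ds\sigma^2n;\\
(i=2)\quad&z^\top S_2z\ge(\alpha_2-o(1))\sigma^2n^{3/2}.
\end{align*}
By the law of large numbers and the standard bound on the norm of a Gaussian matrix, both events have probability tending to one, for a suitable deterministic $o(1)$ and a constant $C$ that does not depend on $\sigma$ or $s$.

Now let $\tilde{\bY}$ be any randomized function of $(\bY^{(1)},\bH_s)$, and define $N_2,S_2,\cE_2$ with $\tilde{\bY}$ in place of $\bY^{(2)}$. We show that $\cE_1\cap\cE_2$ then has vanishing probability. Change measure to the law under which $\bY^{(1)}$ is pure noise, independent of $(\bX,\bH_s)$. The likelihood ratio is
\[
\exp\big(\sigma^2n^{-1/2}z^\top S_1z-\tfrac n2\|F_1(x)\|^2\big),
\]
and under the new law $z$ is still $\mathsf N(\mu,\nu I)$ given $(\bY^{(1)},\bH_s,\tilde{\bY})$. Put $\theta\coloneqq\alpha_2-\alpha_1$ and $S\coloneqq\sigma^2n^{-1/2}(S_1+\theta S_2)$. On $\cE_1\cap\cE_2$ the likelihood ratio is at most
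\[
\exp\big(z^\top Sz-\sigma^4n(\theta\alpha_2+\gamma/2-o(1))\big).
\]
The conditions in $\cE_1\cap\cE_2$ that do not involve $z$ imply $\|S\|_\op\le C\sigma^2$, $\tr S=o(n)$ and $\|S\|^2\le\frac12\sigma^4n(\gamma+2\theta\alpha_1+\theta^2+o(1))$. Under these conditions, and for small $\sigma$, integrating over $z$ gives
\[
\log\E_z e^{z^\top Sz}=-\tfrac12\log\det(I-2\nu S)+\mu^\top S(I-2\nu S)^{-1}\mu\le(1+C\sigma^2)\|S\|^2+Cs\sigma^4n+o(n).
\]
Altogether, $\cE_1\cap\cE_2$ has probability at most $\exp\{\sigma^4n(-\theta^2/2+C\sigma^2+Cs+o(1))\}$. For small $\sigma$ and $s$ this tends to zero, uniformly in $\tilde{\bY}$. Thus the probability of $\cE_2$ tends to one for $(\bX,\bY^{(2)})$ and to zero for $(\bX,\tilde{\bY})$. The total variation distance averaged over the prior therefore tends to one, and so does its supremum over $\cX_n$. \qed

\subsection{Proof of Theorem~\ref{th:fisher}}\label{app:fisher}
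(a)$\Rightarrow$(b). By \eqref{eq:fisher}, assumption \ref{A2} holds. Let $\eps_n>0$ be given by Theorem~\ref{th:core}. We use the classical separation argument \cite{lecam,torgersen}. The mean functions $X\mapsto\E_X\varphi_1$ of $\cK$-valued statistics form a convex set of continuous functions on the compact set $\cX_n$. Suppose that its uniform distance from $X\mapsto\E_X\varphi_2$ exceeds $\eps_n$. The Hahn--Banach and Riesz theorems then give a prior and a measurable $g$ with $\|g\|\le1$ such that
\[
\E\langle g,\varphi_2\rangle>\sup_{\varphi_1}\E\langle g,\varphi_1\rangle+\eps_n .
\]
Let $\Phi(u)\coloneqq\max_{a\in\cK}\langle u,a\rangle$, which is convex and $1$-Lipschitz. The supremum equals $V(\bY^{(1)},\bH_s)$, and the left side is at most $V(\bY^{(2)})$. This contradicts Theorem~\ref{th:core}. So (b) holds with $2\eps_n$.

The implication (b)$\Rightarrow$(c) is immediate. For (c)$\Rightarrow$(a), suppose $J_\Delta(c,w)<0$. By homogeneity we may take $\|c\|\le1/2$. Pad $c$ and $w$ with zero rows and consider the signals $\sqrt n\,c\pm w/2$, which lie in $\cX_n$ for large $n$. By \eqref{eq:fisher}, the squared distance between the two means is $J_{\cT_2}(c,w)$ for $\bY^{(2)}$ and $J_{\cT_1}(c,w)+s\|w\|^2$ for $(\bY^{(1)},\bH_s)$. Neither depends on $n$, and the latter is smaller for small $s$. The largest possible difference in power between the two signals is a strictly increasing function of this distance, so (c) fails. \qed

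\subsection{Proofs of Theorems~\ref{th:pos} and \ref{th:copos}}\label{app:pos}
\paragraph{Proof of Theorem~\ref{th:copos}.}
Use \eqref{eq:interp} with $y=x$ and $\tau=0$, and let $h(Q)\coloneqq\langle Q,\Delta(Q)\rangle$. By the I-MMSE relation \cite{guo} and \eqref{eq:gram},
\[
\partial_t\mathsf D(O_{t,\rho,0})=\frac n2\E\big[\|\pi(F_1)\|^2-\|\pi(F_2)\|^2\big]=\frac n4\E h(x^\top x'),\qquad 0\le\partial_\rho\mathsf D(O_{t,\rho,0})\le\frac n2,
\]
where $x,x'$ are independent samples from $\pi$. The matrix $x^\top x'$ has conditional mean $m^\top m$. Writing
\[
x^\top x'-m^\top m=(x-m)^\top(x'-m)+(x-m)^\top m+m^\top(x'-m)
\]
shows that $\E\|x^\top x'-m^\top m\|^2\le C\,\E[A+B]$. Since $h$ is quadratic, Lemma~\ref{lem:moments} gives, for every $s>0$,
\begin{align}\label{eq:kl}
\mathsf D(\bY^{(1)})-\mathsf D(\bY^{(2)})=\frac n4\,\oE h(m^\top m)+O(ns+1/s).
\end{align}
Taking $s=n^{-1/2}$ proves the first claim. If $h(Q)<0$ for some $Q\in\PSD^d$ with $\tr Q=1$, take a deterministic signal with $X^\top X=nQ$. The left side of \eqref{eq:kl} then equals $nh(Q)/4$. \qed

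\paragraph{Theorem~\ref{th:pos}: (a) implies (b)--(f).}
The function $\psi$ is order-preserving, because increasing $S$ amounts to adding an observation. So $Q_1\succeq Q_2\succeq0$ gives $\psi(\cT_1(Q_1))\succeq\psi(\cT_1(Q_2))\succeq\psi(\cT_2(Q_2))$, and (b) follows by induction.

Next we check \ref{A3}. For $x,x'\in\Ball$, let $e=x'-x$, $c=x+e/2$ and $P=x^\top e$. Then $\|P\|\le\|e\|\le2$, and positivity gives
\begin{align*}
J_\Delta(c,e)&=\langle e^\top e,\Delta(c^\top c)\rangle+\big\langle P+\tfrac12e^\top e,\Delta(P^\top+\tfrac12e^\top e)\big\rangle\\
&\ge-\|\Delta\|_\op\big(\|P\|^2+\|P\|\|e\|^2\big)\ge-3\|\Delta\|_\op\|e\|\|P\| .
\end{align*}

For (c), apply Theorem~\ref{th:core} at level $s/2$ with $g(x)=xb$, where $b\in\R^d$ is a unit vector, and with $\Phi(u)=\|u\|^2/2$ on the unit ball, extended to a convex $1$-Lipschitz function. The pair $(\bH_{s/2},\bG_{s/2})$ can be generated from $\bH_s$. Hence $b^\top\MMSE(\bY^{(1)},\bH_s)b\le b^\top\MMSE(\bY^{(2)})b+2\eps_n$ for all $b$.

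For (d), take $g=(nk)^{-1/2}(\ell_i(\bX_i,a))_{i\in[n],a\in[k]}$ and $\Phi(u)=-n^{-1/2}\sum_i\min_au_{ia}$. The Bayes risk given $O$ is then $-\sqrt k\,V(O)$. The observation $\bG_{s'}$ consists of $n$ conditionally independent Gaussian vectors in $\R^k$, and the mean of the $i$-th is a function of $\bX_i$ of norm at most $\sqrt{s'}$. If $s'=s'(s,k)$ is small, all such Gaussian densities dominate a common nonnegative function with integral $1-s$. Sampling from this common part for the hidden rows, and from the remainder for the revealed rows, generates $\bG_{s'}$ from $\bm E_s$. Now apply Theorem~\ref{th:core} at such a level $s'\le s$.

For (e), the information $I(U;\bY^{(i)})$ is the average of $\mathsf D(\bY^{(i)})$ under the conditional priors given $U$, minus its value under the unconditional prior. Let $m_U$ be the posterior mean when $U$ is also observed, and let $e=m_U-m$. Applying \eqref{eq:kl} to all these priors,
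\[
I(U;\bY^{(1)})-I(U;\bY^{(2)})=\frac n4\,\oE\big[h(m_U^\top m_U)-h(m^\top m)\big]+O(ns+1/s).
\]
We have $m_U^\top m_U=m^\top m+e^\top e+O(\|e^\top m\|)$, and $\oE\|e^\top m\|^2\le\oE B\le C/(ns)$ by Jensen's inequality. Positivity gives $h(m^\top m+e^\top e)\ge h(m^\top m)$. The difference of the informations is therefore at least $-C(\sqrt{n/s}+ns+1/s)$, and we take $s=n^{-1/3}$. Statement (f) is the case $U=\bX$.

\paragraph{Theorem~\ref{th:pos}: each of (b)--(f) implies (a).}
If $\Delta$ is not positive, there are unit vectors $a,b$ with $b^\top\Delta(aa^\top)b<0$. Let the rows of the signal be $\bX_i=a/2+\sigma\varepsilon_ib$, with independent uniform signs $\varepsilon_i$. Choose $\sigma\le1/2$ so small that
\[
\gamma_1\coloneqq\sigma^2b^\top\cT_1\big(\tfrac14aa^\top+\sigma^2bb^\top\big)b\ <\ \gamma_2\coloneqq\sigma^2b^\top\cT_2\big(\tfrac14aa^\top\big)b .
\]
For this prior $\tr\psi(S)$ is a strictly increasing function of $b^\top Sb$. So (b) fails after one step from $Q^1=aa^\top/4$.

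In the second model, consider the statistics $n^{-1/2}\sum_{j\ne i}[\bY^{(2)}_k]_{ij}$ and $n^{-1/2}\sum_{j\ne i}[\bY^{(2)}_k]_{ji}$. Since $n^{-1}\sum_{j\neq i}\bX_j\to a/2$, their joint law with $\varepsilon_i$ converges in total variation to that of a Gaussian channel for $\varepsilon_i$ with SNR $\gamma_2$. In the first model, reveal all signs except $\varepsilon_i$. By \eqref{eq:fisher}, what remains is a Gaussian channel for $\varepsilon_i$ whose SNR converges in probability to $\gamma_1$. Adding $\bH_s$ increases this SNR by $s\sigma^2$, and adding $\bm E_s$ reveals $\varepsilon_i$ with probability $s$.

The MMSE and the error probability of a binary Gaussian channel are continuous and strictly decreasing in the SNR. Hence (c) and (d) fail for small $s$. Finally, by independence of the signs,
\[
I(\bX;\bY^{(1)})\le\sum_iI\big(\varepsilon_i;\bY^{(1)}\mid(\varepsilon_j)_{j\ne i}\big),\qquad I(\bX;\bY^{(2)})\ge\sum_iI(\varepsilon_i;\bY^{(2)}).
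\]
The second sum exceeds the first by a positive multiple of $n$, so (f) and (e) fail as well. \qed

\end{document}
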